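# Subquadratic Approximation of the Distance to a Measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the number of sites in a power distance limits the accuracy with which it approximates the distance to a measure with mass parameter $m$. For every $\rho>1$, every probability measure and every dimension, $O(m^{-\rho})$ sites achieve any distortion above $(1+\rho^{-1/2}+\rho^{-1})^{1/2}$. For $\rho=2,\frac32,\frac43,\dots$, this value is the exact threshold for $o(m^{-\rho})$ sites, in the worst case over measures and dimensions. In particular, the threshold for subquadratic size is $1.4856\ldots$

## 1 Introduction

**Motivation and prior work.** The distance to a measure of Chazal, Cohen-Steiner and Mérigot [1] supports geometric inference in the presence of outliers. For a cloud of $n$ points and mass parameter $m=k/n$, it is the $k$-distance, the root mean square distance to the $k$ nearest neighbors. Its sublevel sets are unions of balls, but there are far too many balls to compute with. One therefore looks for a power distance with few sites that stays within a small factor of it. Such a factor also bounds the error in the persistence diagram on a logarithmic scale [3].

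Guibas, Mérigot and Morozov [2] proposed the witnessed $k$-distance, which keeps one barycenter for each input point and loses a factor of at most $2+\sqrt2$. Buchet, Chazal, Oudot and Sheehy [3] improved this bound to $\sqrt6$ and showed that it cannot go below $1+\sqrt2$. They also gave another power distance with $n$ sites, lying between $1/\sqrt2$ and $\sqrt3$ times the $k$-distance.

Other work measures the error differently or depends on the dimension. Mérigot [4] showed that a small additive error can require exponentially many sites when $k=n/2$. Brécheteau and Levrard [5] bound the error on average over the measure. Har-Peled and Kumar [6] approximate the values of the $k$-distance with a data structure whose size is exponential in the dimension.

Nothing forces a witness to be an input point, and nothing limits the number of witnesses to $n$. This suggests a question. If we may place fewer than $n^2$ witnesses, or fewer than $n^{3/2}$, wherever we like, what exactly is the best factor that we can guarantee?

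**Contributions.** We answer this question for the exponents $2,\frac32,\frac43,\dots$, with $1/m=n/k$ in place of $n$. The *distortion* of an approximation is the ratio between its upper and lower multiplicative bounds. Let $S(m,c)$ be the least number of sites that suffices for distortion $c$, for every probability measure in every dimension. Set
$$c(\rho)=\sqrt{1+\rho^{-1/2}+\rho^{-1}}.$$

**Trade-off Theorem.**

*(i) If $\rho>1$ and $c>c(\rho)$, then $S(m,c)=O(m^{-\rho})$. The approximation $f$ can be chosen with $d_{\mu,m}\le f\le c\,d_{\mu,m}$.*

*(ii) If $\rho=j/(j-1)$ for an integer $j\ge2$, and $1\le c<c(\rho)$, then $S(m,c)=\Omega(m^{-\rho})$.*

*The implied constants depend only on $\rho$ and $c$. For the exponents in (ii), $c(\rho)$ is the infimum of the distortions achievable with $o(m^{-\rho})$ sites.*

The first thresholds are $c(2)=1.4856\ldots$, $c(3/2)=1.5758\ldots$ and $c(4/3)=1.6174\ldots$ They increase to $\sqrt3$. It follows that distortion $\sqrt{3-\delta}$ has size exponent $1+\frac23\delta+O(\delta^2)$. We also show that the exponent is exactly $2$ for all distortions strictly between $\sqrt2$ and $c(2)$. We do not determine the optimum at other exponents, and we make no claim about running time.

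The upper bound has two steps. The first turns the choice of witnesses into a covering problem, using Minty's parametrization of a monotone operator [7]. Averages of input points, as in the dimension-free Carathéodory theorem [8], give covers with integer exponents. The second step reaches the exponents between $1$ and $2$ by running a diffusion from each point. This diffusion is a variant of Eldan's stochastic localization [9], viewed as a Gaussian channel as in [10]. Its analysis uses the known relation between relative entropy and causal estimation error [11].

## 2 Distance to a measure

All balls are closed, and $d_P$ denotes the ordinary distance to a set $P$.

**Definition 1.** Let $\mu$ be a probability measure on $\mathbb R^d$ and $m\in(0,1)$. Write $\delta_{\mu,t}(x)$ for the least $R$ with $\mu(B(x,R))\ge t$. The distance to $\mu$ is defined by
$$d_{\mu,m}^2(x)=\frac1m\int_0^m\delta_{\mu,t}^2(x)\,dt.$$

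We abbreviate $\varphi=d_{\mu,m}$.

**Definition 2.** A *site* is a pair $(b,v)\in\mathbb R^d\times\mathbb R$. The *power distance* $f$ to a finite set of sites is given by $f^2(x)=\min_i\|x-b_i\|^2+v_i$. It has *distortion at most $c$* if, for some $A>0$,
$$A\varphi^2\le f^2\le c^2A\varphi^2\quad\text{on }\mathbb R^d.$$

**Supporting sites.** The function $\varphi^2-\|\cdot\|^2$ is concave [1]. Hence at every point $x$ there is a *supporting site* $(b,v)$, meaning that
$$\varphi^2(y)\le\|y-b\|^2+v\quad\text{for all }y,\text{ with equality at }y=x.$$
Taking $y=b$ shows that $v\ge0$. For the $k$-distance, $b$ and $v$ are the barycenter and variance of the $k$ nearest neighbors of $x$, where tied neighbors may share their mass. The witnessed $k$-distance keeps one supporting site at each input point.

**Nets with slack.** We need to hit all heavy balls with a number of points that does not depend on $d$. This is possible if the balls are slightly enlarged. We combine the double sampling argument of Haussler and Welzl [13] with two known results.

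- Balls in $\mathbb R^D$ have VC dimension $D+1$. So they cut at most $(L+1)^{D+1}$ subsets out of $L$ points, and empirical measures converge uniformly on them [14].
- Let $X\subset\mathbb R^d$ have at most $L$ points, with $L\ge2$, and let $\varepsilon\in(0,1)$. There is a map $F:\mathbb R^d\to\mathbb R^D$, with $D=O(\varepsilon^{-2}\log L)$, such that $\|x-y\|\le\|F(x)-F(y)\|\le(1+\varepsilon)\|x-y\|$ for all $x\in X$ and all $y\in\mathbb R^d$ [12].

**Lemma 1.** *Let $\mu$ be a probability measure on $\mathbb R^d$ and $m,\varepsilon\in(0,1)$. Some set of $O_\varepsilon(m^{-1}\log^2(2/m))$ points meets $B(z,(1+\varepsilon)R)$ whenever $\mu(B(z,R))\ge m$.*

*Proof.* Call the balls of mass at least $m$ heavy. By uniform convergence, some finitely supported probability measure gives mass at least $m/2$ to every heavy ball. Draw $2L$ independent points from it, with $mL\ge16$.

Suppose the first $L$ points miss the enlargement of a heavy ball $B(z,R)$. By Chebyshev's inequality, with conditional probability at least $1/2$, at least $mL/4$ of the last $L$ points lie in $B(z,R)$.

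To bound the probability of both events, condition on the unordered sample and choose $F$ for it. When both occur, the ball $B(F(z),(1+\varepsilon)R)$ contains the images of at least $mL/4$ sample points, all from the second half. A fixed subset of that size lies in a random half with probability at most $2^{-mL/4}$. So the first half fails with probability at most
$$2(2L+1)^{D+1}2^{-mL/4},\qquad D=O(\varepsilon^{-2}\log L).$$
This is less than $1$ when $L$ is a large enough multiple of $m^{-1}\log^2(2/m)$. ∎

**Corollary 1.** *For every $\kappa>1$, there is a set $P$ of $O_\kappa(m^{-1}\log^2(2/m))$ points with $d_P^2\le\kappa\varphi^2$.*

*Proof.* Since $\delta_{\mu,t}$ is nondecreasing in $t$, we have $\varphi^2\ge(1-\varepsilon)\delta_{\mu,\varepsilon m}^2$. Lemma 1 with mass $\varepsilon m$ gives a set with $d_P\le(1+\varepsilon)\delta_{\mu,\varepsilon m}$. Choose $\varepsilon$ so that $(1+\varepsilon)^2/(1-\varepsilon)\le\kappa$. ∎

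## 3 Seeded distance

We specify a witness indirectly, by a point on the segment joining it to the center of its supporting site. Fix $\alpha\in(0,1]$.

**Definition 3.** The *witness* of a *seed* $q\in\mathbb R^d$ is the point $y_q$ that maximizes the strongly concave function
$$y\mapsto\varphi^2(y)-(1+\alpha)\|y-q\|^2.$$
The site of $q$ is given by $b_q=(1+\alpha)q-\alpha y_q$ and $v_q=\varphi^2(y_q)-\|y_q-b_q\|^2$. For a finite set $Q$ of seeds, the *seeded distance* $f_Q$ is the power distance to their sites.

**General error bound.** The error at a query point is controlled by the distance from one associated point to the seeds.

**Lemma 2.** *Let $(b,v)$ be a supporting site at $x$, and let $z=(\alpha x+b)/(1+\alpha)$. Then*
$$\varphi^2(x)\le f_Q^2(x)\le\varphi^2(x)+\frac{(1+\alpha)^2}{2\alpha}\,d_Q^2(z).$$

*Proof.* Fix $q\in Q$. Up to an additive constant, $(1+\alpha)\|y-q\|^2$ equals $\|y-b_q\|^2+\alpha\|y-y_q\|^2$. So the concave function $G(y)=\varphi^2(y)-\|y-b_q\|^2$ satisfies
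$$G(y)-G(y_q)\le\alpha\|y-y_q\|^2.$$
Its directional derivatives at $y_q$ are therefore nonpositive, and $y_q$ maximizes $G$. Thus $(b_q,v_q)$ is a supporting site at $y_q$, which gives the first inequality.

Put $h(y)=\|y-b\|^2+v$ and $h_q(y)=\|y-b_q\|^2+v_q$. The function $h_q-h$ is affine with gradient $2(b-b_q)$, and it is nonpositive at $y_q$. Hence
$$h_q(x)-\varphi^2(x)\le2\langle x-y_q,b-b_q\rangle\le\frac{\|\alpha(x-y_q)+(b-b_q)\|^2}{2\alpha}=\frac{(1+\alpha)^2}{2\alpha}\|z-q\|^2.$$
Minimizing over $q$ gives the second inequality. ∎

Midpoints are a simple choice of seeds.

**Proposition 1.** *Suppose $d_P^2\le\kappa\varphi^2$ with $\kappa\ge1$. For $\alpha=1$ and $Q=\{(p+p')/2:p,p'\in P\}$, we have $f_Q^2\le(1+\kappa^2)\varphi^2$.*

*Proof.* In the notation of Lemma 2, let $p\in P$ be nearest to $x$, and let $p'\in P$ be nearest to $2z-p$. Since $2z-p-b=x-p$,
$$4d_Q^2(z)\le\|2z-p-p'\|^2\le\kappa(\|x-p\|^2+v)\le2\kappa^2\varphi^2(x).$$
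Now apply Lemma 2. ∎

**A diffusion of seeds.** With fewer than quadratically many seeds, we cannot use all pairs. Our seeds will instead combine one point of $P$ with a random correction. The likelihood of a useful correction turns out to be governed by the squared error of the seed, so one estimate controls both accuracy and size.

From now on $0<\alpha<1$, and $P$ is a set of $n\ge2$ points. Put
$$\beta=\frac{\alpha}{1+\alpha},\qquad\theta=\frac{2\alpha^2}{1+\alpha},\qquad\eta=1-\theta,\qquad\gamma=\eta(1-\alpha^2).$$
All four numbers lie in $(0,1)$. From $\eta=(1-\alpha)(1+2\alpha)/(1+\alpha)$, one checks that
$$\frac{\eta^2}{1-\beta^2}=\gamma,\qquad\theta+\eta\alpha^2=1-\gamma,\qquad\beta^2\le\frac\theta2.\tag{1}$$
Given a *scale* $s>0$, define $\ell$ and the time horizon $T$ by
$$\ell=(\alpha^{-2}-1)\ln n=\tfrac12\theta s^2T.\tag{2}$$

For a continuous path $Y:[0,T]\to\mathbb R^d$ with $Y_0=0$, define probability weights $\pi_t$ on $P$ and their mean $\bar p_t$ by
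$$\pi_t(p)\propto\exp\Big(\theta\Big\langle p,\;Y_t-\eta\int_0^t\bar p_u\,du\Big\rangle-\tfrac12\theta^2\|p\|^2t\Big),\qquad\bar p_t=\sum_{p\in P}\pi_t(p)\,p.$$
This is an ordinary differential equation for $\int_0^t\bar p_u\,du$ with a Lipschitz right-hand side. Its unique solution depends only on the path up to time $t$. The moving seed attached to $p$ is
$$q^p_t=\theta p+\eta\bar p_t.$$

Give $Y$ the Wiener measure. For a bounded adapted process $U$, set
$$\Lambda_t(U)=\exp\Big(\int_0^t\langle U_u,dY_u\rangle-\frac12\int_0^t\|U_u\|^2du\Big),$$
and let $\mathbb P_U$ be the law with density $\Lambda_T(U)$. For a constant $z\in\mathbb R^d$, Girsanov's theorem says that $B_t=Y_t-tz$ is a Brownian motion under $\mathbb P_z$. Substitution gives
$$\ln\frac{\Lambda_T(U)}{\Lambda_T(z)}=\int_0^T\langle U_t-z,dB_t\rangle-\frac12\int_0^T\|U_t-z\|^2dt.\tag{3}$$
Once a target $z$ is fixed, we use the Hilbert norm
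$$\|U\|_T^2=\frac1T\,\mathbb E_z\int_0^T\|U_t\|^2dt.$$

The first estimate says that the mean follows the target almost as well as any one seed does.

**Lemma 3.** *For every $z\in\mathbb R^d$ and $p\in P$,*
$$\|\bar p-z\|_T^2\le\|q^p-z\|_T^2+\frac{\alpha^2}{1-\alpha^2}\,\theta s^2.$$

*Proof.* Expanding $\Lambda_t(q^p)$ and dropping the factors that do not depend on $p$ shows that $\pi_t(p)\propto\Lambda_t(q^p)$. Moreover, $\sum_p\pi_t(p)q_t^p=\bar p_t$. So the average $Z_t=\frac1n\sum_p\Lambda_t(q^p)$ satisfies $dZ_t=Z_t\langle\bar p_t,dY_t\rangle$ with $Z_0=1$. Hence $Z_t=\Lambda_t(\bar p)$, and in particular $\Lambda_T(\bar p)\ge\Lambda_T(q^p)/n$.

Divide by $\Lambda_T(z)$, take logarithms, and take expectations under $\mathbb P_z$. By (3),
$$\|\bar p-z\|_T^2\le\|q^p-z\|_T^2+\frac{2\ln n}{T}.$$
Substituting $T$ from (2) gives the claim. ∎

**Assumptions.** Fix a small $\tau\in(0,1)$. We take $\kappa>1$ close enough to $1$ that
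$$\kappa\gamma<1,\qquad\frac{\kappa(1-\gamma)}{1-\kappa\gamma}\le1+\tau,\qquad\sqrt{\kappa(\tau^{-2}+1)}\le\tau^{-1}+\tau.\tag{4}$$

**Definition 4.** A site $(b,v)$ is *$\kappa$-admissible* for $P$ if $d_P^2(y)\le\kappa(\|y-b\|^2+v)$ for all $y$.

Admissible sites have $v\ge0$. For the set $P$ of Corollary 1, every supporting site of $\varphi$ is admissible. This is all that the construction uses about $\mu$.

**Lemma 4.** *Let $(b,v)$ be $\kappa$-admissible, suppose $\|x-b\|^2+v\le s^2$, and put $z=(\alpha x+b)/(1+\alpha)$. Then some $p\in P$ satisfies*
$$\|q^p-z\|_T^2\le(1+\tau)\theta s^2\qquad\text{and}\qquad\|p-b\|\le3s/\sqrt\theta.$$

*Proof.* Write
$$q_t^p-z=\theta(p-b)+W_t,\qquad W_t=\theta(b-z)+\eta(\bar p_t-z).$$
Let $w=\frac1T\mathbb E_z\int_0^TW_t\,dt$, and choose $p\in P$ nearest to $b-w/\theta$. By admissibility, $\|\theta(p-b)+w\|^2\le\kappa(\|w\|^2+\theta^2v)$. So the error $\Delta=\|q^p-z\|_T^2$ satisfies
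$$\Delta=\|\theta(p-b)+w\|^2+\|W-w\|_T^2\le\kappa\big(\theta^2v+\|W\|_T^2\big).$$

For any two vectors, $\|a+a'\|^2\le\|a\|^2/\beta^2+\|a'\|^2/(1-\beta^2)$. Since $\|b-z\|=\beta\|x-b\|$, this inequality and (1) give
$$\|W\|_T^2\le\theta^2\|x-b\|^2+\gamma\|\bar p-z\|_T^2.$$
Lemma 3 and (1) now yield
$$\theta^2v+\|W\|_T^2\le\theta^2s^2+\gamma\Delta+\eta\alpha^2\theta s^2=\gamma\Delta+(1-\gamma)\theta s^2.\tag{5}$$
Thus $(1-\kappa\gamma)\Delta\le\kappa(1-\gamma)\theta s^2$, and the first claim follows from (4).

By (5), also $\|W\|_T^2\le(1+\tau)\theta s^2$. Therefore $\theta\|p-b\|\le\sqrt\Delta+\|W\|_T\le3\sqrt\theta\,s$. ∎

Lemma 4 concerns a path that drifts toward the target, but the seeds must be chosen before the target is known. Let $\nu_{p,s}$ be the law of $q_t^p$ when $Y$ has law $\mathbb P_{q^p}$ and $t$ is independent and uniform in $[0,T]$. This measure does not depend on $z$.

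**Lemma 5.** *If $\|q^p-z\|_T^2\le(1+\tau)^3\theta s^2$, then $\nu_{p,s}$ gives the ball $B(z,(1+\tau)^{5/2}\sqrt\theta\,s)$ mass at least*
$$m_1=\frac{\tau^2}{8}\exp\Big(-(1+\tau)^4\ell-8\sqrt{\ell/\tau}\Big).$$

*Proof.* Put
$$H=\frac12\int_0^T\|q_t^p-z\|^2dt,\qquad I=\int_0^T\langle q_t^p-z,dB_t\rangle.$$
By (2), $\mathbb E_zH\le(1+\tau)^3\ell$. So Markov's inequality gives $\mathbb P_z(H\le(1+\tau)^4\ell)\ge\tau/2$. By the Itô isometry, $\mathbb E_zI^2=2\mathbb E_zH\le16\ell$, so $\mathbb P_z(|I|>8\sqrt{\ell/\tau})\le\tau/4$. The event
$$\mathcal G=\big\{H\le(1+\tau)^4\ell,\ |I|\le8\sqrt{\ell/\tau}\big\}$$
therefore has $\mathbb P_z(\mathcal G)\ge\tau/4$. By (3), the density of $\mathbb P_{q^p}$ with respect to $\mathbb P_z$ is $e^{I-H}$. Hence $\mathbb P_{q^p}(\mathcal G)\ge2m_1/\tau$.

On $\mathcal G$, the time average of $\|q_t^p-z\|^2$ is at most $(1+\tau)^4\theta s^2$. By Markov's inequality again, $q_t^p$ lies in the stated ball for at least a fraction $\tau/2$ of the time. ∎

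**Upper bound.** It remains to handle all scales at once. We group nearby points and ignore the scales at which a group is isolated, as is usual in proximity search [15].

**Theorem 1.** *For $0<\alpha<1$ and $\varepsilon>0$, there are constants $\kappa>1$ and $C$ with the following property. For every set $P\subset\mathbb R^d$ of $n\ge2$ points, there is a set $Q$ of at most $Cn^{1/\alpha^2+\varepsilon}$ points such that*
$$d_Q^2\Big(\frac{\alpha x+b}{1+\alpha}\Big)\le(1+\varepsilon)\,\frac{2\alpha^2}{1+\alpha}\,\big(\|x-b\|^2+v\big)$$
*for every $\kappa$-admissible site $(b,v)$ and every $x\in\mathbb R^d$.*

*Proof.* Take $\tau$ small in terms of $\alpha$ and $\varepsilon$, and take $\kappa$ as in (4). Set $\Gamma=6/\sqrt\theta+2/\tau$. We use the scales $s=(1+\tau)^i$ for $i\in\mathbb Z$.

*Construction.* A *cluster at scale $s$* is a connected component of the graph that joins points of $P$ at distance at most $\tau s/n$. Its diameter is at most $\tau s$. A cluster $K$ at scale $s$ is *active* if some point of $P\setminus K$ lies within $\Gamma s$ of it. In that case
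$$\tau s/n<\operatorname{dist}(K,P\setminus K)\le\Gamma s,$$
so a given set $K$ is an active cluster at only $O(\log n)$ scales. Any two clusters are nested or disjoint, so there are fewer than $2n$ distinct ones. This leaves $O(n\log n)$ active pairs $(K,s)$.

For each active pair, pick $p_K\in K$ and apply Lemma 1 to $\nu_{p_K,s}$ with mass $m_1$ and slack $\tau$. Let $Q$ be the union of $P$ and the resulting sets. Then
$$|Q|\le n^{1+(1+\tau)^4(\alpha^{-2}-1)+o(1)},$$
where the $o(1)$ term depends only on $n$, $\alpha$ and $\tau$. For small $\tau$, this gives the required size.

*Accuracy.* Put $r^2=\|x-b\|^2+v$ and $z=(\alpha x+b)/(1+\alpha)$. If $r=0$, then $z=b\in P$ by admissibility. Otherwise choose a scale with $r\le s<(1+\tau)r$. Let $p$ be the point from Lemma 4, and let $K$ be its cluster at scale $s$.

Suppose $K$ is active. Since $q_t^{p_K}-q_t^p=\theta(p_K-p)$,
$$\|q^{p_K}-z\|_T\le\sqrt{(1+\tau)\theta}\,s+\theta\tau s\le(1+\tau)^{3/2}\sqrt\theta\,s.$$
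Lemma 5 and the choice of $Q$ give $d_Q(z)\le(1+\tau)^{7/2}\sqrt\theta\,s$.

Suppose $K$ is not active. Let $y$ be the point at distance $s/\tau$ beyond $b$ on the ray from $p$ through $b$, in any direction if $p=b$. Then $\|y-p\|=\|b-p\|+s/\tau\le\Gamma s/2$. Every point of $P\setminus K$ is farther than $\Gamma s/2$ from $y$, so the point of $P$ nearest to $y$ lies in $K$. By admissibility and (4),
$$\|b-p\|+s/\tau-\tau s\le d_P(y)\le\sqrt{\kappa(s^2/\tau^2+v)}\le s/\tau+\tau s.$$
Thus $\|b-p\|\le2\tau s$. As $p\in Q$, we get $d_Q(z)\le(\beta+2\tau)s$, which is at most $\sqrt\theta\,s$ for small $\tau$ by (1).

In both cases $d_Q^2(z)\le(1+\tau)^9\theta r^2\le(1+\varepsilon)\theta r^2$. ∎

**Lower bound.** The next result applies to all power distances, whether or not their sites are barycenters.

**Theorem 2.** *Let $j\ge2$ be an integer, $\rho=j/(j-1)$, $m\in(0,1)$ and $N=\lfloor m^{-1/(j-1)}\rfloor$. There is a probability measure on $\mathbb R^{jN}$ for which every power distance with distortion at most $c<c(\rho)$ has at least $(c(\rho)^2-c^2)N^j/j$ sites.*

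*Proof.* Put $\alpha=\rho^{-1/2}$, so that $1-\alpha^2=1/j$. View $\mathbb R^{jN}$ as $j$ blocks of $N$ coordinates. The *queries* are the $N^j$ unit vectors
$$x=(e_{i_1},\dots,e_{i_j})/\sqrt j.$$
Let $P$ consist of the $jN^{j-1}$ unit vectors that have one zero block and, in each other block, a standard basis vector divided by $\sqrt{j-1}$. Give each point of $P$ mass $m/j$, and put any remaining mass at a point of norm $4$. On the unit ball, $\varphi$ is then the $j$-distance to $P$.

For a query $x$, let $L_x$ be the set of the $j$ points of $P$ that use the same indices as $x$ in all their nonzero blocks. These points have inner product $\alpha$ with $x$, and all others have inner product at most $\alpha-\alpha/(j-1)$. With $a=2(1-\alpha)$, this says that
$$\|x-p\|^2=a\quad(p\in L_x),\qquad\|x-p\|^2\ge a+\frac{2\alpha}{j-1}\quad(p\in P\setminus L_x).\tag{6}$$
In particular $\varphi^2(x)=a$. Also, any two distinct points of $L_x$ determine $x$.

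Let $f$ satisfy $A\varphi^2\le f^2\le c^2A\varphi^2$. Both $f(x)/\|x\|$ and $\varphi(x)/\|x\|$ tend to $1$ at infinity, so $A\le1$. Suppose that one site $(b,v)$ attains the minimum defining $f$ at $M$ distinct queries $x_1,\dots,x_M$. Let $\bar x$ be their mean, let $\sigma^2=\frac1M\sum_i\|x_i-\bar x\|^2$, and let $J$ be a set of $j$ nearest neighbors of $\bar x$ in $P$. Then
$$c^2Aa\ge\frac1M\sum_if^2(x_i)=\|\bar x-b\|^2+v+\sigma^2\ge A\big(\varphi^2(\bar x)+\sigma^2\big)=\frac{A}{Mj}\sum_i\sum_{p\in J}\|x_i-p\|^2.\tag{7}$$

Each pair of points of $J$ lies in at most one set $L_{x_i}$. Since $t\le1+\binom t2$ for every integer $t\ge0$,
$$\sum_i|J\cap L_{x_i}|\le M+\binom j2.$$
Combining this with (6) and (7) gives
$$c^2a\ge a+\frac{2\alpha}{j}-\frac\alpha M=2(1-\alpha^3)-\frac\alpha M=c(\rho)^2a-\frac\alpha M.$$
As $\alpha/a=j\alpha(1+\alpha)/2\le j$, we obtain $M\le j/(c(\rho)^2-c^2)$. There are $N^j$ queries, and the bound follows. ∎

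When $m=N^{1-j}$, the measure is uniform on $P$. So the lower bound already holds for the $k$-distance to a point cloud, with $k=j$.

**The trade-off.** We now assemble the main result.

**Trade-off Theorem.** *For $\rho>1$ and $c>c(\rho)$, every probability measure on $\mathbb R^d$ admits a power distance $f$ with $O_{\rho,c}(m^{-\rho})$ sites and $d_{\mu,m}\le f\le c\,d_{\mu,m}$. If $\rho=j/(j-1)$ for an integer $j\ge2$, then $S(m,c)=\Omega_{\rho,c}(m^{-\rho})$ for $1\le c<c(\rho)$, and*
$$\inf\{c:\ S(m,c)=o(m^{-\rho})\text{ as }m\to0\}=c(\rho).$$

*Proof.* Let $c>c(\rho)$. Choose $\alpha\in(\rho^{-1/2},1)$ and $\varepsilon>0$ with
$$\alpha^{-2}+\varepsilon<\rho,\qquad1+(1+\varepsilon)(\alpha+\alpha^2)\le c^2.$$
Take $\kappa$ from Theorem 1 and $P$ from Corollary 1, adding a point if $|P|=1$. Theorem 1 gives a set $Q$ of $O(m^{-\rho})$ seeds, since the gap in the exponent absorbs the logarithms. Every supporting site is $\kappa$-admissible, so Lemma 2 yields
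$$\varphi^2\le f_Q^2\le\Big(1+(1+\varepsilon)\frac{(1+\alpha)^2}{2\alpha}\cdot\frac{2\alpha^2}{1+\alpha}\Big)\varphi^2\le c^2\varphi^2.$$

The lower bound is Theorem 2. Finally, if $c>c(\rho)$, then $c>c(\rho')$ for some $\rho'\in(1,\rho)$. Hence $S(m,c)=O(m^{-\rho'})=o(m^{-\rho})$. ∎

**Corollary 2.** *Define the size exponent $\omega(c)=\limsup_{m\to0}\log S(m,c)/\log(1/m)$.*

*(i) For every $\rho>1$, we have $2-1/\rho\le\omega(c(\rho))\le\rho$. In particular, $\omega(\sqrt{3-\delta})=1+\frac23\delta+O(\delta^2)$ as $\delta\downarrow0$.*

*(ii) For $\sqrt2<c<c(2)$, we have $\omega(c)=2$.*

*Proof.* The upper bound in (i) holds because $c(\rho)>c(\rho')$ for all $\rho'>\rho$. For the lower bound, take $j=\lfloor1/(\rho-1)\rfloor+2$. Then $2-1/\rho\le j/(j-1)<\rho$, and Theorem 2 applies with this $j$. The two bounds differ by $(\rho-1)^2/\rho$, and the equation $c(\rho)^2=3-\delta$ gives $\rho=1+\frac23\delta+O(\delta^2)$.

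For (ii), Corollary 1 and Proposition 1 give $S(m,c)=O(m^{-2}\log^4(2/m))$. Theorem 2 with $j=2$ gives $S(m,c)=\Omega(m^{-2})$. ∎

By (ii), the best distortion jumps at quadratic size, so $c(\rho)$ is not optimal for $\rho$ slightly above $2$. We do not know whether it also jumps at $\frac32,\frac43,\dots$
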